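\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fl}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{Pre-Planning Supply under Lost Sales:\\
A Critical-Fractile Formula and the Shape of Safety Stock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose, in advance, the supply for each of $N$ periods when unmet
demand is lost. Let $c$, $p$ and $h$ be the unit production cost, lost-sales
penalty and season-long holding cost. We prove that the optimal plan obeys a
critical-fractile formula. In each period $n<N$, the probability that demand to
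date exceeds supply to date, times the probability that the remaining demand falls
short of the remaining supply, equals $\eps_n=(h/p)\min\{n,N-n\}/N$, up to a factor
polylogarithmic in $1/\eps_n$. This holds for every $N$ and for i.i.d.\ forecast
errors with any continuous distribution of finite mean, with constants that depend
on neither, provided $c/h$ and $1-(c+h)/p$ are bounded below by a positive constant.
A logarithmic factor is unavoidable. For normal demand and fixed costs, the optimal
safety stock starts out like $\sigma\sqrt{2n\log(N/n)}$. As the holding cost
vanishes, its rescaled profile tends to a semicircle rather than a square root. For
normal demand and small $h/p$ we also identify the part of the season in which the
lost-sales and backorder plans agree.
\end{abstract}

\section{Introduction}

A firm that must commit its supply before a selling season decides how much to
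supply, and when. The newsvendor formula answers the first question for any demand
distribution. We give a formula of the same kind for the second question, in the
case where unmet demand is lost.

To be specific, let the demand in period $n=1,\dots,N$ be $D_n=\mu_n+\xi_n$. The
forecasts $\mu_n$ are arbitrary, and the errors $\xi_n$ are independent and
identically distributed (i.i.d.) with mean zero. The supplies $x_1,\dots,x_N$ are
fixed in advance. Write
\[
T_n=\xi_1+\dots+\xi_n,\qquad y_n=(x_1-\mu_1)+\dots+(x_n-\mu_n),
\]
so that $y_n$ is the planned safety stock. A unit costs $c$ to produce and $h/N$ to
hold for one period, and each unit of lost demand costs $p$.

Lu, Squillante and Yao \cite{LSY} study this problem for normal errors and plans of
the form $y_n=\kappa\sigma n^\alpha$. They single out $\alpha=\frac12$, approximate
the best $\kappa$, and relate the model to its backorder counterpart as
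$p\to\infty$. What is the best plan when no form is imposed? How does it depend on
the demand distribution? When does it resemble the backorder plan? These questions
are difficult because cumulative lost sales are the maximum of a random walk
relative to a curve, and the curve is itself the unknown.

Our answer involves only one-dimensional distributions. We fix $\delta\in(0,1)$ and
assume throughout that
\begin{equation}\label{costs}
h>0,\qquad c\ge\delta h,\qquad c+h\le(1-\delta)p .
\end{equation}
Thus a unit is worth selling even after it has been held all season, and its
production cost is not negligible next to its holding cost. The ratios $p/c$ and
$c/h$ may be arbitrarily large. For $0<n<N$, define
\[
k_n=\min\{n,N-n\},\qquad \eps_n=\frac hp\cdot\frac{k_n}{N},\qquad
\ell_n=2+\log\frac1{\eps_n}.
\]

\begin{thm}\label{thm:main}
There is a constant $C_0$, depending only on $\delta$, with the following property.
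Suppose that \eqref{costs} holds, that $N\ge2$, and that the errors are i.i.d.\ with
mean zero and a continuous distribution function. Then every optimal plan satisfies
\begin{equation}\label{total}
\frac cp\le\pr[T_N\ge y_N]\le\frac{c+h}{p}
\end{equation}
and, for all $0<n<N$,
\begin{equation}\label{main}
\eps_n\,\ell_n^{-C_0}\;\le\;
\pr[T_n\ge y_n]\;\pr[T_N-T_n\le y_N-y_n]\;\le\;C_0\,\eps_n\,\ell_n^{2}.
\end{equation}
If the distribution has atoms, then some optimal plan satisfies the same bounds,
with the events written as strict inequalities in the two upper bounds.
\end{thm}

The elementary bound \eqref{total} says that the total supply is a newsvendor
quantity. The substance of the theorem is \eqref{main}. Given the total, the product
in \eqref{main} decreases in $y_n$ and involves no other decision, so it brackets
each $y_n$ separately. The product has a simple meaning. Delivering a unit early
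helps only if demand so far has been high \emph{and} later demand is too low to have
absorbed the unit anyway. No assumption is made on the variance, the tails or the
shape of the distribution, and no limit is taken. The formula is exact on the
logarithmic scale as $\eps_n\to0$, and the logarithmic factors cannot both be
replaced by constants.

For normal errors with variance $\sigma^2$ and $c\ge\delta p$, the theorem gives,
uniformly in $n$ and $N$,
\begin{equation}\label{ellipse}
y_n=\frac nN\,y_N+\sigma\sqrt{\frac{n(N-n)}{N}}
\left(\sqrt{2\ell_n}+O\Big(\frac{\log\ell_n}{\sqrt{\ell_n}}\Big)\right).
\end{equation}
So when holding is cheap, safety stock should be built up and then drawn down along
an arc of an ellipse. No power plan has this shape. For $p=2c$, $N\to\infty$ and
$h/c\to0$, every power plan costs at least $59\%$ more than the optimum. We also show
for normal errors that, as $h/p\to0$, the lost-sales plan follows the square-root
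backorder plan during the first fraction $\log(p/c)/\log(p/h)$ of the season, and
falls below it afterwards.

\subsection{Related Work}

Our model is that of \cite{LSY}, with the holding cost of their Section 4.2 and
without the restriction to power plans. Fixing all quantities in advance is known in
lot sizing as the static-uncertainty strategy \cite{BT}. With backorders and linear
costs, the objective separates across periods. With lost sales it does not.

After a change of sign, the model is also the single-server appointment scheduling
problem, with inventory as waiting time and lost sales as idle time. For that
problem, Denton and Gupta \cite{DG} and Begen and Queyranne \cite{BQ} give
algorithms, and Begen et al.\ \cite{BLQ} describe the subdifferential. The
optimality conditions in Proposition~\ref{pro:foc} below are standard in this
literature. Robinson and Chen \cite{RC} fit a closed-form heuristic to numerical
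solutions, and Mak et al.\ \cite{MRZ} use inventory approximations to sequence jobs.

The explicit optimality results closest to ours concern long-run limits, in which a
constant rate is asymptotically optimal; see Zhou et al.\ \cite{ZDHW} and Armony et
al.\ \cite{AAH}. The latter formulate a Brownian version of the problem and solve it
for large horizons, but not for a fixed one. Constant rates are likewise
asymptotically optimal for lost-sales systems with long lead times \cite{GKLSS,XG}.
Condition \eqref{costs} describes a different regime, in which the optimal plan has
probability at least $\delta$ of never stocking out.

For adaptive replenishment, Huh et al.\ \cite{HJMR} prove the asymptotic equivalence
of lost-sales and backorder systems at high penalties. Theorem~\ref{thm:main} is
similar in spirit to the newsvendor bounds of Shang and Song \cite{SS} for serial
backorder systems. We know of no earlier formula that locates the optimal
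pre-planned lost-sales supply uniformly in the horizon and the distribution.

Boundaries of the form $\sqrt{2t\log(1/t)}$ are familiar from the inverse
first-passage problem for Brownian motion \cite{CCCS}. Our proof does not use a
Brownian approximation. It combines an entropy inequality of Csisz\'ar \cite{Cs},
the median argument behind L\'evy's maximal inequality, and the level-set iteration
of De Giorgi \cite{DeG}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} derives the optimality conditions and three facts about
random walks. Section~\ref{sec:est} proves Theorem~\ref{thm:main}.
Section~\ref{sec:opt} derives the consequences for costs, for the shape of the
safety stock and for the backorder model. Section~\ref{sec:conc} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

\subsection{Performance Measures and Optimality Conditions}

Let $S_n=T_n-y_n$ be the net demand, with $S_0=0$. By the Lindley recursion (see
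\cite[Proposition 1]{LSY}), the cumulative lost sales and the inventory at the end
of period $n$ are
\[
L_n=\max_{0\le j\le n}S_j,\qquad H_n=L_n-S_n .
\]
As in \cite{LSY}, we omit the constant $c\sum_n\mu_n$ and minimize
\begin{equation}\label{J}
J(y)=cy_N+p\,\ex[L_N]+\frac hN\sum_{n=1}^N\ex[H_n]
=(p-c)\ex[L_N]+c\,\ex[H_N]+\frac hN\sum_{n=1}^N\ex[H_n]
\end{equation}
over $y\in\mathbb R^N$. Since $\ex[L_N]\ge-y_n$ and $\ex[H_n]\ge y_n$, the convex
function $J$ is coercive and attains its minimum $J^*$. We shall see that the
constraints $x_n\ge0$ hold automatically when demand is nonnegative.

Unless stated otherwise, the errors have a continuous distribution function and $y$
is optimal. Then $S_0,\dots,S_N$ are almost surely distinct. Let $\tau_m$ be the
index of the largest of $S_0,\dots,S_m$. It is the last stockout period up to $m$,
or $0$ if there is none. Write $\tau=\tau_N$, and set
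\[
\rho=\frac{h}{Np},\qquad A_n=\pr[S_n\ge0],\qquad B_n=\pr[S_n\ge S_N],\qquad
w_n=A_nB_n .
\]
Then $\eps_n=k_n\rho$ and $N\rho<1$. The product in \eqref{main} is $w_n$, which by
independence equals $\pr[S_n\ge0,\,S_n\ge S_N]$.

\begin{pro}\label{pro:foc}
For every $U\subset\{1,\dots,N-1\}$,
\begin{equation}\label{foc}
|U|=\frac1\rho\,\pr[\tau\in U]+\sum_{m=1}^N\pr[\tau_m\in U].
\end{equation}
Moreover, for $0<n<N$ and all $m$,
\begin{equation}\label{masses}
\pr[\tau=n]\le\rho,\qquad \pr[\tau=N]\ge c/p\ge\delta N\rho,\qquad
\pr[\tau_m=0]\ge\delta .
\end{equation}
Finally, \eqref{total} holds, and $\pr[D_n<x_n]>0$ for every $n$. In particular
every $B_n$ is positive, and $x_n>0$ if demand is nonnegative.
\end{pro}

\begin{proof}
The function $L_m$ is Lipschitz in $y$, and almost surely
$\partial L_m/\partial y_n=-\mathbf 1\{\tau_m=n\}$. Setting
$\partial J/\partial y_n=0$ gives
\[
p\,\pr[\tau=n]+\frac hN\sum_{m=n}^N\pr[\tau_m=n]=\frac hN+c\,\mathbf 1\{n=N\}.
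\]
This proves \eqref{foc} and the first bound in \eqref{masses}. It also gives
$\pr[\tau=N]=(c+h/N)/(p+h/N)$, which lies between $c/p$ and $c/p+\rho$. Hence
$\pr[\tau\ne0]\le(c+h)/p\le1-\delta$. The rest of \eqref{masses} follows from
$\{\tau=0\}\subset\{\tau_m=0\}$. The bound \eqref{total} follows from the almost sure
inclusions $\{\tau=N\}\subset\{S_N\ge0\}\subset\{\tau\ne0\}$.

Suppose that $\pr[D_n<x_n]=0$. Then almost surely $\tau_m\ne n-1$ for all $m\ge n$.
For $n=1$ this contradicts \eqref{masses}. For $n>1$, \eqref{foc} with $U=\{n-1\}$
gives $\pr[\tau_{n-1}=n-1]=1$, which again contradicts \eqref{masses}.
\end{proof}

These conditions give $\pr[\tau=n]\le w_n\le N\rho$ at once, but the two bounds
differ by a factor of at least $N$. Closing that gap is our task.

\subsection{Useful Facts about Random Walks}

The facts in this subsection hold for any walk $T$ with i.i.d.\ steps. In particular
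they apply to a reversed walk $(T_{m-j}-T_m)_{j\ge0}$. Let $\nu_j$ be a median of
$T_j$, with $\nu_0=0$. Let $\psi(x)=x\log(e/x)$, which is increasing and concave on
$[0,1]$, with $\psi(0)=0$. Given a parameter $\lambda\ge1$, write
$\fl{x}=\max\{x,e^{-\lambda}\}$. For $x\in[0,1]$,
\begin{equation}\label{psi}
x\le\psi(x)\le2\sqrt x,\qquad x\log(1/x)\le\lambda\fl x,\qquad
\psi(x)\le2\lambda\fl x .
\end{equation}

The first fact is essentially due to Csisz\'ar \cite{Cs}. It says that conditioning
on a symmetric event has little effect on a short block of steps.

\begin{lem}\label{lem:block}
Let $\cE$ be an event of positive probability that is invariant under permutations
of $\xi_1,\dots,\xi_r$. Let $\cG$ be determined by $d$ of these $r$ variables. Then
\begin{equation}\label{hell}
\Big(\sqrt{\pr[\cG\mid\cE]}-\sqrt{\pr[\cG]}\Big)^2\le\frac{2d}{r}\log\frac1{\pr[\cE]},
\end{equation}
and consequently
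\begin{equation}\label{joint}
\pr[\cG\cap\cE]\le2\,\pr[\cG]\,\pr[\cE]+\frac{4d}{r}\,\psi(\pr[\cE]).
\end{equation}
\end{lem}

\begin{proof}
Assume $d\ge1$. The conditional law of $(\xi_1,\dots,\xi_r)$ given $\cE$ has density
at most $1/\pr[\cE]$ with respect to the unconditional law. Its relative entropy is
therefore at most $\log(1/\pr[\cE])$. Relative entropy with respect to a product law
is superadditive over disjoint blocks. There are $\lfloor r/d\rfloor\ge r/(2d)$
disjoint blocks of size $d$, all with the same conditional law. So the relative
entropy of one block, and hence that of the indicator of $\cG$, is at most the right
side of \eqref{hell}. Relative entropy dominates the squared Hellinger distance
$\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, which proves \eqref{hell}. For \eqref{joint}, use
$(a+b)^2\le2a^2+2b^2$.
\end{proof}

\begin{lem}\label{lem:shift}
Let $r\ge1$, $d\ge0$ and $\pi>0$, and suppose that
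$\theta:=6\sqrt{d\lambda/(r\pi)}\le2$. For real $a$ and $b$:
\begin{itemize}
\item[(a)] if $\pr[T_d\ge b]\ge\pi$, then
$\fl{\pr[T_r\ge a]}\le e^\theta\fl{\pr[T_{r+d}\ge a+b]}$;
\item[(b)] if $\pr[T_d\le b]\ge\pi$, then
$\fl{\pr[T_{r+d}\ge a+b]}\le e^\theta\fl{\pr[T_r\ge a]}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\cE=\{T_{r+d}\ge a+b\}$, and let $\cG$ be the event in the hypothesis. Put
$v=\pr[\cE]$ and $v'=\pr[\cE\mid\cG]$. Multiplying \eqref{hell} by $v/\pr[\cG]$ and
using \eqref{psi} gives
\[
\Big(\sqrt{\fl{v'}}-\sqrt{\fl v}\Big)^2\le(\sqrt{v'}-\sqrt v)^2
\le\frac{2d\lambda}{r\pi}\fl v\le(\theta/4)^2\fl v .
\]
This also holds if $v=0$. Since $\theta/4\le\frac12$, it follows that
$|\log(\fl{v'}/\fl v)|\le\theta$. Finally, $v'\ge\pr[T_r\ge a]$ in case (a), and
$v'\le\pr[T_r\ge a]$ in case (b).
\end{proof}

\begin{lem}\label{lem:max}
Let $r\ge1$ and $U\subset\{r,\dots,r+d\}$. Suppose that $\pr[T_j\ge a_j]\le v$ for all
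$j\in U$, where $0<v\le1$. Let $b_j\in[-\infty,\infty)$ and
$\cG=\{\exists j\in U:T_j-T_r\ge b_j\}$. Then, for an absolute constant $C$,
\[
\pr[\exists j\in U:\ T_j\ge a_j,\ T_j-T_r\ge b_j]
\le C\Big(v\,\pr[\cG]+\frac dr\,\psi(v)\Big).
\]
\end{lem}

\begin{proof}
Take $\lambda=\log(e/v)$, and suppose first that $18d\lambda\le r$. Let $s=r+d$ and
$a=\min_{j\in U}(a_j+\nu_{s-j})$. Lemma~\ref{lem:shift}(b), applied at the minimizing
$j$ with $\pi=\frac12$, gives $\pr[T_s\ge a]\le e^2v$. Now consider the first $j\in U$
at which both inequalities in the statement hold. Given the path up to $j$, we have
$T_s-T_j\ge\nu_{s-j}$ with probability at least $\frac12$. The probability in question
is therefore at most $2\,\pr[\cG\cap\{T_s\ge a\}]$, and \eqref{joint} gives the bound.

If $18d\lambda>r$, split $\{r,\dots,r+d\}$ into at most $36d\lambda/r$ intervals of
diameter at most $r/(18\lambda)$. By the first case with $b_j=-\infty$, each
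contributes at most $Cv$. Since $\lambda v=\psi(v)$, the bound follows.
\end{proof}

We also use the following observation. Suppose that $\mathcal L_j$ is determined by
$\xi_1,\dots,\xi_j$ and $\mathcal R_j$ by $\xi_{j+1},\dots,\xi_N$. Conditioning on the
first $j$ for which $\mathcal L_j$ occurs shows that
\begin{equation}\label{split}
\pr\Big[\bigcup_j(\mathcal L_j\cap\mathcal R_j)\Big]
\le\pr\Big[\bigcup_j\mathcal L_j\Big]\,\pr\Big[\bigcup_j\mathcal R_j\Big].
\end{equation}

\section{Estimating $w_n$}\label{sec:est}

We first bound $w_n$ from above. For the lower bound, we find a period on each side
of $n$ where it holds, and then show that $w$ cannot dip between them.

Fix $0<n<N$, and write $k=k_n$, $\eps=\eps_n$ and
\[
\Lambda=\Lambda_0+2\log(1/\eps).
\]
The letter $C$ denotes constants that depend only on $\delta$, and not on
$\Lambda_0$. The number $\Lambda_0$ is chosen last, sufficiently large in terms of
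$\delta$. From now on $\fl x=\max\{x,e^{-\Lambda}\}$.

\subsection{Upper Bound}

\begin{pro}\label{pro:upper}
We have $w_n\le C\Lambda^2\eps$ and $(N-n)A_n\le C\Lambda^2k$.
\end{pro}

\begin{proof}
Suppose first that $n\le N/2$, so that $\eps=n\rho$. Let $\cG=\{S_n\ge0\}$. For
$j=n,2n,4n,\dots$ with $j<N$, put $j'=\min\{2j,N\}$. Let $\cE_j$ be the event that
the largest of $S_0,S_j,S_{j+1},\dots,S_N$ has its index in $[j,j')$. This event is
invariant under permutations of $\xi_1,\dots,\xi_j$, and
\[
\{j\le\tau<j'\}\subset\cE_j\subset\{0<\tau<j'\}.
\]
Hence $\pr[\cE_j]\le2j\rho$. By \eqref{joint} and \eqref{psi},
$\pr[\cG\cap\cE_j]\le4j\rho A_n+16\Lambda\eps$. There are at most $\Lambda$ such $j$,
because $N/n\le1/\eps$. Summing over $j<r$ and adding $\pr[0<\tau<n]\le\eps$, we get
\begin{equation}\label{early}
\pr[\cG,\ 0<\tau<r]\le8r\rho A_n+17\Lambda^2\eps,\qquad n\le r\le N.
\end{equation}
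For $r=N$ the left side is at least $w_n$. So both claims hold if
$NA_n\le\Lambda^2n$.

Now suppose that $NA_n>\Lambda^2n$, and let $r=\lceil\delta N/64\rceil$. Since
$N>\Lambda^2n$, we have $n\le r\le\delta N/32$. Let $q=\pr[\tau=0]$, so that
$q\ge\delta N\rho\ge e^{-\Lambda}$. The event
$\cE=\{S_j\le0\text{ for }r\le j\le N\}$ has probability at least $q$ and is invariant
under permutations of $\xi_1,\dots,\xi_r$. For $\cG$ and $\cE$, the right side of
\eqref{hell} is at most
\[
\frac{2n\Lambda}{r}\le\frac{128A_n}{\delta\Lambda}\le\frac{A_n}{16}.
\]
Thus $\pr[\cG\cap\cE]\ge qA_n/2$. On $\cG\cap\cE$ we have $0<\tau<r$. Since
$8r\rho\le q/4$, \eqref{early} gives $qA_n\le68\Lambda^2\eps$. Also
$B_n\le\pr[\tau\ne N]\le q+N\rho\le2q/\delta$, and the first claim follows. The second
follows from $q\ge\delta$ and $\eps\le n/N$.

For $n>N/2$ the second claim is trivial. The proof of the first used only that
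$\pr[\tau=j]\le\rho$ for $0<j<N$ and that $\pr[\tau=0]\ge\delta N\rho$. By
\eqref{masses}, these bounds also hold for $N-\tau$, which is the location of the
maximum of $S'_j=S_{N-j}-S_N$. The product for $S'$ at period $N-n$ is $w_n$, so the
same proof applies.
\end{proof}

\subsection{Local Estimates}

Let $M=N-n$ and $I=\{j:|j-n|\le k/\Lambda^5\}$. For $j\in I$ we have
$k/2\le k_j\le2k$. For $j\in I$ and real $a$, define
\[
\hat A(j,a)=\fl{\pr[T_j\ge a]},\qquad
\hat B(j,a)=\fl{\pr[T_N-T_j\le y_N-a]},\qquad \hat w=\hat A\hat B .
\]
Write $\hat A_j$, $\hat B_j$, $\hat w_j$ for the values at $a=y_j$, and note that
$\hat w_j\le\fl{w_j}$.

Let $i,j\in I$ with $|i-j|\le d$, and suppose that
$\theta=9\sqrt{d\Lambda/(k\pi)}\le2$. Then
\begin{equation}\label{transfer}
\pr[T_j-a'\ge T_i-a]\ge\pi\quad\Longrightarrow\quad
\hat A(i,a)\le e^\theta\hat A(j,a')\ \text{ and }\ \hat B(i,a)\le e^\theta\hat B(j,a').
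\end{equation}
For $i\le j$, this is Lemma~\ref{lem:shift}(a) applied to $T$ and
Lemma~\ref{lem:shift}(b) applied to $-T$. For $i>j$, the two parts are exchanged.

For $W\subset I$, let $A_W$, $B_W$ and $w_W$ be the maxima over $W$ of $\hat A_j$,
$\hat B_j$ and $\hat w_j$. If the first two are attained at $i$ and $j$, then one of
$\pr[S_j\ge S_i]$ and $\pr[S_i\ge S_j]$ is at least $\frac12$. So \eqref{transfer}
gives $A_WB_W\le e^2w_W$. Applying Proposition~\ref{pro:upper} at each $j\in I$, and
using $e^{-\Lambda}\le\eps\le k/N$, we obtain
\begin{equation}\label{local}
A_IB_I\le C\Lambda^2\eps,\qquad MA_I\le C\Lambda^2k .
\end{equation}

Next apply Lemma~\ref{lem:max} with $b_j=-\infty$, once to $T$ and once to the walk
reversed from $N$. The union of the events $\{S_j\ge0\}$ over $j\in W$ has probability
at most $CA_W$, and that of the events $\{S_j\ge S_N\}$ at most $CB_W$. Together with
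\eqref{split}, this gives, for all $m$,
\begin{equation}\label{window}
\pr[\tau_m\in W]\le CA_W,\qquad
\pr[\exists j\in W:\ S_j\ge0,\ S_j\ge S_N]\le Cw_W .
\end{equation}

\subsection{Lower Bound at Nearby Periods}

If the sum in \eqref{foc} were absent, \eqref{window} would bound $w_W$ from below at
once. To control that sum, we need a period soon after $W$ at which $B_j$ is not too
small. Note that $B_N=1$.

\begin{lem}\label{lem:B}
There is a constant $K>2$, depending only on $\delta$, such that for $1\le s\le N$,
$M'=N-s+1$ and $1\le d_1\le M'$,
\[
\max_{s\le j<s+d_1}\psi(B_j)\ge C^{-1}\rho M'(d_1/M')^K .
\]
\end{lem}

\begin{proof}
Let $\beta(t)=\max\{B_j:s\le j<s+t\}$, which is positive. Let $d$ minimize
$\beta(t)/t^K$ over the integers $t\in[d_1,M']$. By the concavity of $\psi$,
$\psi(\beta(d_1))\ge(d_1/d)^K\psi(\beta(d))$. It therefore suffices to show that
$\psi(\beta(d))\ge\rho d/C$. This is clear if $d=M'$, so assume that $s+d\le N$.

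Let $U=\{j:s\le j\le s+(1-\delta/4)d\}$. Consider any $j'\in[s+d,N]$ with
$B_{j'}\ge\beta(d)$. For $j\in U$, independence gives
$\pr[S_j\ge S_{j'}]\,B_{j'}\le B_j\le\beta(d)$. The set $U$ has diameter at most $d$
and lies at distance at least $\delta d/4$ from $j'$. So Lemma~\ref{lem:max}, applied
to the walk reversed from $j'$, gives
\begin{equation}\label{back}
\pr[\exists j\in U:\ S_j\ge S_{j'}]\le C\psi\big(\beta(d)/B_{j'}\big),
\end{equation}
with $C$ independent of $K$.

Taking $j'=N$ shows that $\pr[\tau\in U]\le C\psi(\beta(d))$. For $d<t\le M'$ we have
$\beta(t)\ge(t/d)^K\beta(d)>\beta(d)$, so $\beta(t)$ is attained at some
$j'\in[s+d,s+t)$. Then \eqref{back} and \eqref{psi} give
$\pr[\tau_{s+t-1}\in U]\le C(d/t)^{K/2}$. For $t\le d$, this probability is at most
$1-\delta$ by \eqref{masses}. Substituting into \eqref{foc},
\[
(1-\delta/4)d\le|U|\le\frac C\rho\,\psi(\beta(d))+(1-\delta)d+\frac{Cd}{K/2-1}.
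\]
Choose $K$ so that the last term is at most $\delta d/4$, and the claim follows.
\end{proof}

Since $e^{-\Lambda/2}\le\eps$, we can take $\Lambda_0$ so large that
\begin{equation}\label{floor}
e^{-\Lambda}<\eps\Lambda^{-8K-9}.
\end{equation}

\begin{pro}\label{pro:near}
If $W\subset I$ consists of $d_0=\lceil k/\Lambda^5\rceil$ consecutive periods, then
$w_W\ge\eps\Lambda^{-8K-8}$.
\end{pro}

\begin{proof}
Apply Lemma~\ref{lem:B} with $s=\max W+1$ and $d_1=\lceil M'/\Lambda^8\rceil$. Here
$M/2\le M'\le2M$. By \eqref{psi}, there is $j'\in[s,s+d_1)$ with
$\fl{B_{j'}}\ge\rho M\Lambda^{-8K-2}$. Since $\rho M\ge\eps$, \eqref{floor} shows that
$B_{j'}\ge\rho M\Lambda^{-8K-2}$.

Now use \eqref{foc} with $U=W$, and divide the sum into three ranges.
\begin{itemize}
\item The terms with $m\in W$ total at most $(1-\delta)d_0$, by \eqref{masses}.
\item There are at most $2M/\Lambda^8$ terms with $s\le m<j'$. By \eqref{window} and
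\eqref{local}, they total at most $Ck/\Lambda^6\le\delta d_0/2$.
\item There are at most $2M$ terms with $m\ge j'$. By independence and
\eqref{window}, each satisfies
\[
\pr[\tau_m\in W]\le\pr[\tau_{j'}\in W]
=\frac{\pr[\tau_{j'}\in W,\ S_{j'}\ge S_N]}{B_{j'}}\le\frac{Cw_W}{B_{j'}}.
\]
\end{itemize}
Also $\pr[\tau\in W]\le Cw_W$. Hence $\delta d_0/2\le Cw_W\Lambda^{8K+2}/\rho$, which
gives $w_W\ge\eps\Lambda^{-8K-7}/C$ and proves the claim.
\end{proof}

\subsection{Lower Bound at Every Period}

The remaining step is an inequality of Harnack type. A dip in $w$ corresponds to a
bump in the supply curve. For the maximum of $S$ to fall within a bump of width $d$,
demand must be unusually high on entering it and unusually low on leaving it. We show
that each of these events has probability of order $d$. Together they have
probability of order $d^2$, whereas \eqref{foc} requires order $d$.

\begin{pro}\label{pro:harnack}
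If $i_0\le n\le i_1$ and $i_0,i_1\in I$, then
$\hat w_n\ge e^{-1}\min\{\hat w_{i_0},\hat w_{i_1}\}$.
\end{pro}

\begin{proof}
Let $v$ be the minimum on the right. For $t=0,1,\dots$, define the decreasing sets
\[
U_t=\{j:\ i_0<j<i_1,\ \hat w_j<v\exp(2^{-t}-1)\}.
\]
It suffices to show that some $U_t$ is empty. Let $\{i+1,\dots,i'-1\}$ be a maximal
run of consecutive elements of $U_t$, and let $F$ be its intersection with $U_{t+1}$.
Assume that $F$ is nonempty, and put
\[
d=i'-i,\qquad\gamma=2^{-t-1},\qquad u=\frac{d\Lambda}{k\gamma^2}.
\]
By maximality, $\min\{\hat w_i,\hat w_{i'}\}\ge e^\gamma\hat w_j$ for all $j\in F$.

We first claim that
\begin{equation}\label{cheb}
\pr[\exists j\in F:S_j\ge S_i]\le Cu,\qquad
\pr[\exists j\in F:S_j\ge S_{i'}]\le Cu .
\end{equation}
Let $\pi$ be the first probability, and assume that $\pi>0$. Let
$a=\min_{j\in F}(y_j+\nu_{i'-j})$, attained at $j^*$. Conditioning on the first
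$j\in F$ with $S_j\ge S_i$ gives $\pr[T_{i'}-a\ge S_i]\ge\pi/2$. By the choice of
$j^*$, we also have $\pr[S_{j^*}\ge T_{i'}-a]\ge\frac12\ge\pi/2$. Let
$\theta=9\sqrt{2d\Lambda/(k\pi)}$. If $\theta\le2$, two applications of
\eqref{transfer} give
\[
e^\gamma\hat w_{j^*}\le\hat w_i\le e^{2\theta}\hat w(i',a)\le e^{4\theta}\hat w_{j^*}.
\]
So $\theta\ge\gamma/4$ in all cases, and this means $\pi\le Cu$. The second bound is
proved in the same way. One takes $a=\min_{j\in F}(y_j-\nu_{j-i})$, conditions on the
last $j\in F$ with $S_j\ge S_{i'}$, and passes through $\hat w(i,a)$.

Now apply Lemma~\ref{lem:max} to $T$ with $r=i$, and to the walk reversed from $N$
with $r=N-i'$. By \eqref{cheb} and \eqref{psi},
\begin{align*}
\pr[\exists j\in F:\ S_j\ge0,\ S_j\ge S_i]&\le CA_Iu,\\
\pr[\exists j\in F:\ S_j\ge S_N,\ S_j\ge S_{i'}]&\le CB_Iu .
\end{align*}
Combining these bounds and \eqref{cheb} through \eqref{split}, we obtain
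\[
\pr[\tau\in F]\le CA_IB_Iu^2,\qquad
\pr[\tau_m\in F]\le
\begin{cases}Cu,& i<m<i',\\ CA_Iu^2,& m\ge i'.\end{cases}
\]
There are at most $3M$ periods $m\ge i'$. So \eqref{foc} and \eqref{local} give
\[
|F|\le C\Lambda^2ku^2+Cdu\le C\,16^t\Lambda^4d^2/k .
\]
Since $d$ is at most twice the length of the run, summing over the runs yields
\[
|U_{t+1}|\le C_1\,16^t\Lambda^4|U_t|^2/k,
\]
where $C_1$ depends only on $\delta$. The numbers $z_t=C_1\Lambda^4|U_t|/k$ thus
satisfy $z_{t+1}\le16^tz_t^2$, and $z_0\le2C_1/\Lambda\le1/16$. By induction,
$z_t\le16^{-t-1}$. Hence the integer $|U_t|$ is eventually zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{pro:foc} gives \eqref{total}. Apply Proposition~\ref{pro:near} to the
$d_0$ periods ending at $n$ and to the $d_0$ periods starting at $n$. Then
Proposition~\ref{pro:harnack} gives $\hat w_n\ge\eps\Lambda^{-8K-9}$. Since
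$\hat w_n\le\fl{w_n}$, \eqref{floor} and Proposition~\ref{pro:upper} show that
\[
\eps\Lambda^{-8K-9}\le w_n\le C\Lambda^2\eps .
\]
Now fix $\Lambda_0\ge2$ large enough for the preceding steps. We have
$\Lambda\le\Lambda_0\ell_n$ and $\ell_n\ge2$, so \eqref{main} follows.

If the errors have atoms, add independent noise, uniform on $[-\eta,\eta]$, to each of
them. As $\eta\to0$, the objective converges uniformly to the coercive function $J$.
A subsequence of the optimal plans therefore converges to a minimizer of $J$, which
has $x_n\ge0$ if demand is nonnegative. By the portmanteau theorem, the lower bounds
pass to the limit for the closed events and the upper bounds for the open ones.
\end{proof}

\section{Cost Minimization and the Shape of Optimal Solutions}\label{sec:opt}

\subsection{Asymptotically Optimal Solutions}

Theorem~\ref{thm:main} suggests a one-parameter family of plans to replace the power
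plans. For real $z$, let $g_N(z)=z$ and
\[
g_n(z)=\sup\big\{a:\ \pr[T_n\ge a]\,\pr[T_{N-n}\le z-a]\ge\eps_n\ell_n^{-C_0}\big\},
\qquad0<n<N.
\]

\begin{pro}\label{pro:cost}
Suppose that the errors have a continuous distribution function, that \eqref{costs}
holds, and that $c\ge\delta p$. Then, with $C$ depending only on $\delta$,
\[
\frac{\inf_zJ(g(z))}{J^*}\le1+C\sqrt{h/p}\,\big(2+\log(p/h)\big)^{C_0/2}.
\]
\end{pro}

\begin{proof}
Let $g=g(y_N)$. Theorem~\ref{thm:main} gives $g\ge y$, so no $L_n$ is larger under $g$
than under $y$. Since $g_N=y_N$, we have $J(g)-J^*\le(h/N)\sum_n(g_n-y_n)$.

Let $\Delta=\ex|T_N|$, which is at least $\ex|T_n|$ for all $n\le N$. Markov's
inequality, with \eqref{total} and \eqref{masses}, gives $y_N\le\Delta/\delta$ and
$y_n\ge-\Delta/\delta$. At $a=\Delta/\delta+b$ with $b>0$, each factor in the
definition of $g_n$ is at most $\Delta/b$. Hence
\[
g_n-y_n\le2\Delta/\delta+\Delta\,\eps_n^{-1/2}\ell_n^{C_0/2}.
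\]
The function $t^{-1/2}(1+\log(1/t))^{C_0/2}$ is decreasing and integrable on $(0,1)$.
Summing over $n$ therefore gives
$J(g)-J^*\le C\Delta\sqrt{hp}\,(2+\log(p/h))^{C_0/2}$. Finally, \eqref{J} gives
$J^*\ge\delta p\,\ex|T_N-y_N|\ge\delta p\Delta/2$.
\end{proof}

If demand is nonnegative and $g$ calls for a negative supply, replace each cumulative
supply by the minimum of itself and all later ones. The resulting plan lies between
$y$ and $g$, so it obeys the same bound.

\subsection{Case of Normal Demand}

For the rest of this section the errors are normal with variance $\sigma^2$. Let
$\phi$ and $\bar\Phi$ denote the standard normal density and tail function. Put
\[
t=\frac nN,\qquad z=\frac{y_N}{\sigma\sqrt N},\qquad u=\frac{y_n}{\sigma\sqrt n},
\qquad v=\frac{y_n-y_N}{\sigma\sqrt{N-n}} .
\]
Then $w_n=\bar\Phi(u)\bar\Phi(v)$. Since
$0\le-\log\bar\Phi(x)-(x^+)^2/2\le C\log(2+x^+)$, Theorem~\ref{thm:main} gives
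\begin{equation}\label{circle}
(u^+)^2+(v^+)^2=2\ell_n+O(\log\ell_n),
\end{equation}
with a constant depending only on $\delta$.

Suppose that $c\ge\delta p$. Then $z$ is bounded, by \eqref{total}. Also $u$ and $v$
are bounded below, because $A_n,B_n\le1-\delta$ by \eqref{masses}. Define
\[
\zeta_n=\frac{y_n-ty_N}{\sigma\sqrt{Nt(1-t)}}=\sqrt{1-t}\,u+\sqrt t\,v .
\]
Since $z=\sqrt t\,u-\sqrt{1-t}\,v$, we have $\zeta_n^2=u^2+v^2-z^2$. Thus
$\zeta_n^2=2\ell_n+O(\log\ell_n)$, and $\zeta_n$ is bounded below. Taking square roots
gives the following result.

\begin{pro}\label{pro:normal}
For normal errors, under \eqref{costs} and $c\ge\delta p$, the optimal plan satisfies
\eqref{ellipse} with a constant depending only on $\delta$. In particular:
\begin{itemize}
\item[(a)] For fixed positive costs with $c+h<p$, both $y_n$ and $y_{N-n}-y_N$ are
asymptotic to $\sigma\sqrt{2n\log(N/n)}$ as $n/N\to0$.
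\item[(b)] For fixed $0<c<p$, as $h\to0$ and $n/N\to t\in(0,1)$,
\[
\frac{y_n}{\sigma\sqrt{2N\log(p/h)}}\to\sqrt{t(1-t)} .
\]
\end{itemize}
\end{pro}

Part (a) bears on the question in \cite{LSY} of whether safety stock should be
positive or negative. Early in a long season it is positive, even when the total
supply is below the total forecast.

The same calculation shows that a logarithmic factor is needed in \eqref{main}. Take
$p=2c$, $\ell=\log(p/h)\to\infty$ and $N=2\lceil\sqrt\ell\,\rceil$. Let $Z_n$ be
$T_n-tT_N$ scaled to unit variance, and let $\cE_n=\{S_n\ge0,\,S_n\ge S_N\}$. On
$\cE_n$ we have $Z_n\ge\zeta_n$. Distinct $Z_i$ and $Z_j$ have correlation at most
$1-1/N$. The normal tail bound for $Z_i+Z_j$ then gives
\[
\pr[\cE_i\cap\cE_j]\le\exp\big(-\ell-\ell/(2N)+O(\log\ell)\big)=o(\rho/N).
\]
Therefore $w_n\le\pr[\tau=n]+\sum_{0<j<N,\,j\ne n}\pr[\cE_n\cap\cE_j]\le(1+o(1))\rho$.
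At $n=N/2$, this says that $w_n/\eps_n=O(\ell_n^{-1/2})$.

A separate, elementary argument shows what is lost by never drawing the safety stock
down.

\begin{pro}\label{pro:power}
Let the errors be normal, let $p=2c$, and let $N\to\infty$ and $h/c\to0$. Let $y'$ be
any sequence of plans with $y'_n\le\max\{y'_N,0\}$ for all $n$. This includes all
plans $\kappa\sigma n^\alpha$ with $\alpha\ge0$. Then, with $\bar\Phi(z_0)=\frac14$,
\[
\liminf\frac{J(y')}{J^*}\ge\frac{2\phi(z_0)}{\phi(0)}>1.59 .
\]
\end{pro}

\begin{proof}
If $y'_N\ge0$, then $L_N\ge(\max_jT_j-y'_N)^+$. If $y'_N<0$, then
$H_N\ge(\max_j(T_j-T_N)-|y'_N|)^+$. The two maxima have the same law, and
$\ex[H_N]=\ex[L_N]+y'_N$. So in both cases \eqref{J} gives
\[
J(y')\ge c\,|y'_N|+2c\,\ex\big[(\max_jT_j-|y'_N|)^+\big].
\]
Embed the walk in a Brownian motion and use the reflection principle. With
$G(x)=\phi(x)-x\bar\Phi(x)$, the right side is at least
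\[
c\sigma\sqrt N\Big(\min_{x\ge0}\{x+4G(x)\}-o(1)\Big)
=c\sigma\sqrt N\,\big(4\phi(z_0)-o(1)\big).
\]
For comparison, take safety stock $b=\sigma\sqrt{Nc/h}$ in periods $1,\dots,N-1$ and
$0$ in period $N$. This plan has $L_N\le T_N^++(\max_jT_j-b)^+$, and its holding cost
is $o(c\sigma\sqrt N)$. Hence $J^*\le c\sigma\sqrt N\,(2\phi(0)+o(1))$.
\end{proof}

\subsection{Comparison of Lost-Sales and Backorder Plans}

In the backorder model of \cite{LSY}, a unit of backlog costs $p/N$ per period. The
objective separates across periods, and for $n<N$ the best safety stock is
$\sigma\sqrt n\,\bar\Phi^{-1}(h/(p+h))$. With $R=\sqrt{2\log(p/h)}$, this is
asymptotic to $\sigma R\sqrt n$ as $h/p\to0$.

\begin{pro}\label{pro:back}
Let the errors be normal, and let \eqref{costs} hold with $\delta$ fixed. Suppose that
$h/p\to0$, $\log(p/c)/\log(p/h)\to\vartheta\in[0,1]$ and $n/N\to t\in(0,1)$. Then the
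optimal lost-sales plan satisfies
\[
\frac{y_n}{\sigma R\sqrt N}\to
\begin{cases}
\sqrt t,& t\le\vartheta,\\[2pt]
t\sqrt\vartheta+\sqrt{(1-\vartheta)\,t(1-t)},& t\ge\vartheta .
\end{cases}
\]
The ratio of the lost-sales safety stock to the backorder safety stock tends to $1$ if
and only if $t\le\vartheta$.
\end{pro}

\begin{proof}
By \eqref{total} and \eqref{costs},
$c/p\le\bar\Phi(z)\le\min\{(1+1/\delta)c/p,\,1-\delta\}$. Hence
$z/R\to\sqrt\vartheta$. Also $2\ell_n/R^2\to1$. Dividing \eqref{circle} by $R^2$ shows
that $y_n/(\sigma R\sqrt N)$ converges to the unique positive root $f$ of
\[
\frac{f^2}{t}+\frac{\big((f-\sqrt\vartheta)^+\big)^2}{1-t}=1 .
\]
For $t\le\vartheta$ the root is $\sqrt t$. For $t>\vartheta$ it lies strictly between
$\sqrt\vartheta$ and $\sqrt t$, and solving the quadratic gives the stated value.
\end{proof}

The limit considered in \cite{LSY}, where $p\to\infty$ with the other costs fixed, is
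the case $\vartheta=1$. It is the only case of Proposition~\ref{pro:back} in which the
square-root profile holds throughout the season. Cheap holding gives the opposite case
$\vartheta=0$, and the semicircle.

\section{Conclusions}\label{sec:conc}

For i.i.d.\ forecast errors and costs satisfying \eqref{costs}, the optimal pre-planned
supply under lost sales follows a two-sided critical-fractile rule, up to logarithmic
factors, uniformly in the horizon and the error distribution. For normal demand the
rule determines the asymptotic shape of the safety stock and shows when a square-root
plan is appropriate.

We have not tried to make $C_0$ small, and the best exponents in \eqref{main} remain
open. Our results do not cover dependent errors, zero production cost, or the regime
$c+h\ge p$.

\end{document}
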